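\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\wind}{\operatorname{wind}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathbb{D}}

\begin{document}

\title{{\Large\bf On the limits of recursive algorithms\\
for inverting complex band matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tridiagonal matrix can be inverted stably by recurrences that involve no
pivoting. We ask whether this is possible for complex matrices of order $n$
and half-bandwidth $w$, full matrices included. We consider all algorithms
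built from the four arithmetic operations and tests for zero (no comparison of
moduli, no conjugation), in the standard model with worst-case rounding errors
of size $\eps$. Let $\lambda=\min\{w,\lceil n/2\rceil\}$. We prove that if such
an algorithm makes $N$ operations and has relative error at most $1/2$ whenever
the condition number is below $K$, then $\eps^2K^\lambda\le CN$, where $C$
depends only on $n$. If every addition has an operand computed for that
addition alone, as in the usual recurrences, then $\eps K^\lambda\le CN$, and
this exponent is attained. Consequently, among algorithms of length
$o(1/\eps)$, a stable one of the latter kind exists only for tridiagonal
matrices, and no stable one exists at all if $w\ge3$ and $n\ge5$. The lower
bounds also hold for linear systems and for determinants.
\end{abstract}

\section{Introduction}\label{SecIntro}

It is well known that Gaussian elimination needs pivoting. This, however, is a
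fact about one algorithm. It leaves open whether some other fixed sequence of
additions, multiplications and divisions could invert every matrix stably.

For tridiagonal matrices there are such sequences. Keller and Wr\'obel
\cite{KW}, improving on Lewis \cite{Lewis}, arranged the recurrences contained
in $AX=I=XA$ into an algorithm that applies to every non-singular tridiagonal
matrix and costs $n^2+O(n)$ operations. They gave strong arguments that both
residuals of the computed inverse $X$ are of order $n\eps\cond(A)$, where $\eps$
is the machine precision. Their algorithm never compares the sizes of two
numbers. It only tests for zero, and its formulae make equally good sense for
real and for complex matrices.

Recurrences have also been proposed for wider bands (see, e.g.,
\cite{Hadj,Sweet}), and one may hope that they too become stable once they are
arranged properly. The two obvious approaches fail already for pentadiagonal
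matrices of order 3. Consider
\begin{equation*}
 A_1=\begin{pmatrix}\eta&1&1\\1&0&1\\1&1&0\end{pmatrix},\qquad
 A_2=\begin{pmatrix}1+\eta&1&1\\1&1+\eta&1\\1&1&1+\eta\end{pmatrix}.
\end{equation*}
The natural extension of the ratios used in \cite{KW} is elimination without
pivoting. For $\eta=2^{-60}$, in double precision, its first step turns $A_1$
into a singular matrix, although $\cond(A_1)\simeq2$. A recurrence for minors
avoids small divisors. But for $\eta=10^{-8}$ we have
$\cond(A_2)\simeq3\cdot10^8$ and $\det A_2\simeq3\cdot10^{-16}$, so one relative
error of $10^{-16}$ in a product of two entries changes the determinant by a
third. A stable method would keep about half of the digits here.

In this paper we prove that, as the band widens, a failure of this kind becomes
unavoidable. Let $n\ge2$ and $1\le w\le n-1$. We denote by $\B$ the space of
complex $n\times n$ matrices with $a_{ij}=0$ for $|i-j|>w$, and we set
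\begin{equation*}
 \lambda=\min\{w,\lceil n/2\rceil\}.
\end{equation*}
An algorithm will be called \emph{rational} if it uses only the four arithmetic
operations and tests for zero. We show (Theorem~\ref{TwMain}) that if a rational
algorithm makes $N$ operations and has worst-case relative error at most $1/2$
for all $A\in\B$ with $\cond(A)<K$, then
\begin{equation}\label{Intro1}
 \eps^2K^\lambda\le C(n)\,N .
\end{equation}
In the usual recurrences, every addition has an operand that is computed for
this addition alone, like the product in $x+ay$. For such algorithms we obtain
\begin{equation}\label{Intro2}
 \eps K^\lambda\le C(n)\,N .
\end{equation}
The exponent in (\ref{Intro2}) is exact, since the recursion for minors has
relative error $O(\eps\cond(A)^\lambda)$ (Theorem~\ref{TwUpper}).

For full matrices of a fixed order, (\ref{Intro1}) says that at least
$\frac n4\log_2K-\frac12\log_2N-O(1)$ bits are needed, against $\log_2K+O(1)$
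with pivoting. The algorithm may depend on $\eps$ and $K$. Thus the bound also
covers any fixed preconditioner, and any prescribed number of steps of
iterative refinement or of Newton's iteration.

The closest earlier work is that of Demmel, Dumitriu, Holtz and Koev
\cite{Demmel,DDH,DDHK}. In the same model, they prove that many polynomials,
determinants among them, cannot be evaluated with a small relative error for
\emph{all} data. That does not exclude stability, which asks for accuracy only
when $\eps\cond(A)$ is small. Miller \cite{Miller} showed that stability
requirements can raise the cost of evaluating bilinear forms. In spirit, our
result is close to the theorem of McMullen \cite{McMullen} that no rational
iteration finds roots of almost all polynomials of degree four or more,
although such an iteration exists once conjugation is allowed
\cite{ShubSmale}. Conjugation removes our obstruction as well, and so does the
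restriction to real matrices (Remark~\ref{RmAssumptions}). For real matrices we
prove the exact exponent for determinant formulae without divisions
(Theorem~\ref{TwReal}). We know of no earlier proof that all rational
algorithms for matrix inversion are unstable.

In Section~\ref{SecReview} we describe the model and analyse the recursion for
minors. The lower bounds are proved in Section~\ref{SecLower}.

\section{A short review of the rounding model and of the recursion for minors}
\label{SecReview}

\subsection{The model}\label{SubSecModel}

All norms are spectral. We write $\cond(A)=\|A\|\,\|A^{-1}\|$ and
\begin{equation*}
 \Omega_K=\{A\in\B:\ \cond(A)<K\}\qquad(1<K\le\infty).
\end{equation*}
A \emph{form} is a non-zero homogeneous polynomial on $\B$. Subtractions are
counted as additions.

The \emph{data} of a rational algorithm are the entries of $A$ and arbitrary
complex constants. All other values are said to be \emph{computed}. The
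algorithm may branch according to whether a value is zero. It has
\emph{length} $N$ if no run makes more than $N$ arithmetic operations. We call
it \emph{plain} if every addition either adds two data, or has a computed
operand which is used nowhere else. Elimination without pivoting and the
algorithms of \cite{KW,Lewis} are plain.

We use the standard model of complex arithmetic
\cite[\S\S\,2.2, 3.6]{Higham}: the $k$-th operation returns
\begin{equation}\label{Model}
 (x\circ y)\,t_k,\qquad t_k\in\mathbb{C},\quad|t_k-1|\le\eps<1 ,
\end{equation}
and nothing else is assumed about $t=(t_1,\dots,t_N)$. Exact arithmetic
corresponds to $t=\mathbf 1$.

We say that an algorithm \emph{works on} $\Omega_K$ if it computes $A^{-1}$, or
$A^{-1}b$ for a fixed $b\ne0$, or $\det A$, with normwise relative error at
most $1/2$, for almost all $(A,t)$ such that $A\in\Omega_K$ and $t$ satisfies
(\ref{Model}). In particular, divisions by zero on a set of measure zero are
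forgiven. This is a weak requirement. For the inverse, it follows from either
$\|AX-I\|\le1/2$ or $\|XA-I\|\le1/2$.

\subsection{The recursion for minors}\label{SubSecMinors}

For a square matrix $B$ and a set $T$ of $k$ columns, let $\omega(T)$ be the
minor in the rows $1,\dots,k$ and the columns $T$. Then $\omega(\emptyset)=1$
and
\begin{equation}\label{MinorRec}
 \omega(T)=\sum_{j\in T}(-1)^{|\{l\in T:\ l>j\}|}\,b_{kj}\,
 \omega(T\setminus\{j\}).
\end{equation}
This is the classical expansion by minors (see, e.g., \cite{GJ}). It gives the
following plain algorithm.

\begin{algorithm}\label{AlgMinors}
Let $B^{(ij)}$ be $A$ with the $i$-th row replaced by the $j$-th row of $I$.
\begin{enumerate}
\item Compute $d=\det A$ and all $d_{ij}=\det B^{(ij)}$ by (\ref{MinorRec}).
Within each of these computations, evaluate every minor only once.
\item Set $x_{ji}=d_{ij}/d$.
\end{enumerate}
\end{algorithm}

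For fixed $w$, only a bounded number of sets $T$ of each size contribute to
each determinant. For $w=1$, the recursion for $d$ is essentially the
three-term recurrence for the leading minors. We are interested here only in
the accuracy of the algorithm.

A term of (\ref{MinorRec}) is described by a triple $(k,S,j)$, where
$S=T\setminus\{j\}$. We say that a permutation $\pi$ \emph{obeys} the triple if
$\pi(\{1,\dots,k-1\})=S$ and $\pi(k)=j$. A \emph{line} is a row or a column.

\begin{lemma}\label{LmLines}
Let $\Pi$ be the set of permutations with $\pi(i)\ge i-w$ for all $i$, and
suppose that some $\pi\in\Pi$ obeys $(k,S,j)$. Then there is a set $Z$ of
positions, contained in at most $\lambda$ lines, such that $\pi\in\Pi$ obeys
$(k,S,j)$ if and only if no position $(i,\pi(i))$ is in $Z$. The same is true
if $\Pi$ is defined by $\pi(i)\le i+w$.
\end{lemma}
\begin{proof}
Each of the sets
\begin{align*}
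 Z_1&=\{(k,l):l\ne j\}\cup\{(i,l):i<k,\ l\notin S\},\\
 Z_2&=\{(k,l):l\ne j\}\cup\{(i,l):i>k,\ l\in S\}
\end{align*}
gives the required equivalence. They lie in $k$ and in $n-k+1$ rows,
respectively, and one of these numbers is at most $\lceil n/2\rceil$. It remains
to show that $w$ lines suffice when $k>w$.

Positions $(i,l)$ with $l<i-w$ may be dropped. Since some $\pi\in\Pi$ obeys the
triple, we have $j\ge k-w$ and $S\cup\{j\}\supset\{1,\dots,k-w\}$. If $j>k-w$,
then $S$ has $w-1$ elements greater than $k-w$, so what is left of $Z_2$ lies
in one row and $w-1$ columns. If $j=k-w$, then $S$ has $w$ such elements, and we
take $Z=\{(i,l):i\ge k,\ l\in S,\ l>k-w\}$. A permutation $\pi\in\Pi$ avoiding
this set maps $\{1,\dots,k-1\}$ onto $S$, and then only the row $k$ can take the
column $k-w$.

The last assertion follows by reversing the order of rows and columns.
\end{proof}

\begin{theorem}\label{TwUpper}
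There is $C=C(n)$ such that, if $A\in\B$ and $C\eps\cond(A)^\lambda\le1$, then
the values $d$ and $X$ computed by Algorithm~\ref{AlgMinors} satisfy
\begin{equation*}
 \max\left\{\frac{|d-\det A|}{|\det A|},\
 \frac{\|X-A^{-1}\|}{\|A^{-1}\|}\right\}\le C\eps\cond(A)^\lambda .
\end{equation*}
\end{theorem}
\begin{proof}
By homogeneity we may assume that $\|A\|=1$. Put $\kappa=\|A^{-1}\|$. Let $B$ be
$A$ or one of the matrices $B^{(ij)}$. Either the lower or the upper bandwidth
of $B$ is at most $w$, so Lemma~\ref{LmLines} applies to the permutations that
contribute to $\det B$.

Rounding multiplies each term of (\ref{MinorRec}) by $1+\theta_{k,S,j}$, where
$|\theta_{k,S,j}|\le(1+\eps)^n-1$. The computed determinant is a polynomial in
the $\theta$'s with the constant term $\det B$. The coefficient of a product of
$l$ of the $\theta$'s is the sum of $\operatorname{sgn}(\pi)\prod_kb_{k,\pi(k)}$
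over the permutations that obey all the $l$ triples. By Lemma~\ref{LmLines}, this
coefficient is either zero or $\det B'$, where $B'$ is obtained from $B$ by
setting to zero some entries in at most $\lambda l$ lines.

We have $\|B'-A\|\le\sqrt n+1$. If $B'-A$ has rank $r$, then
\begin{equation*}
 |\det B'|=|\det A|\,\big|\det\big(I+A^{-1}(B'-A)\big)\big|
 \le|\det A|\,\big((\sqrt n+2)\kappa\big)^r .
\end{equation*}
Here $r\le\lambda l$ if $B=A$, and $r\le\lambda l+1$ otherwise. Summing over
$l\ge1$, we obtain for $\eps\kappa^\lambda\le1$ and some $C_1=C_1(n)$
\begin{equation*}
 |d-\det A|\le C_1\eps\kappa^\lambda|\det A|,\qquad
 |d_{ij}-\det B^{(ij)}|\le C_1\eps\kappa^{\lambda+1}|\det A| .
\end{equation*}
As $|\det B^{(ij)}|\le\kappa|\det A|$, the bound for $X$ follows once
$C_1\eps\kappa^\lambda\le1/2$.
\end{proof}

\section{The new lower bounds}\label{SecLower}

We first treat formulae without divisions, where the reason for the loss of
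accuracy is easy to see. On the way from degree 1 to degree $n$, such a formula
must multiply two values of degree at most $n/2$ to get one of larger degree.
The effect of the rounding error in this product does not become small near a
suitable matrix of rank $n-\lambda$, while the determinant vanishes there to the
order $\lambda$. The remaining subsections extend this argument to arbitrary
rational algorithms.

\subsection{The simple case: formulae without divisions}\label{SubSecSimple}

\begin{lemma}\label{LmSigma}
For $1\le c\le\lambda$ there is an irreducible algebraic variety
$\Sigma_c\subset\B$ with the following properties.\\[0.5ex]
{\rm\textbf{a)}} Its members have rank at most $n-c$, and its real points are
Zariski dense.\\[0.5ex]
{\rm\textbf{b)}} It contains every matrix in $\B$ that has $c$ zero
rows.\\[0.5ex]
{\rm\textbf{c)}} For $(A_0,B)\in\Sigma_c\times\B$, the polynomial $\det(A_0+zB)$
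vanishes at $z=0$ to the order at least $c$. For some pairs the order is exactly
$c$, and for every such pair $\cond(A_0+zB)=O(1/|z|)$ as $z\to0$.
\end{lemma}
\begin{proof}
Let $\Sigma_c$ be the Zariski closure of the set of those $A\in\B$ for which
$AZ=0$ for some $n\times c$ matrix $Z$ with all $c\times c$ minors non-zero.
Every row of $A$ has more than $c$ free entries. The equation $AZ=0$ expresses
$c$ of them as rational functions, with real coefficients, of $Z$ and the other
entries. This parametrisation gives irreducibility and a).

Let $T$ and $J$ be sets of $c$ indices. The $i$-th elements of their complements
both lie between $i$ and $i+c$. Since $c\le w$, the submatrix obtained by
deleting the rows $T$ and the columns $J$ has free entries on its diagonal, so
its determinant is not identically zero. For a generic $A\in\B$ whose rows $T$
vanish, all these determinants are non-zero. Its kernel then has dimension $c$,
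and no non-zero vector of the kernel vanishes on a set $J$. Hence a basis of the
kernel may serve as $Z$. Passing to the closure, we get b).

As $A_0$ has rank at most $n-c$, the determinant of $A_0+zB$ is $O(z^c)$ and its
cofactors are $O(z^{c-1})$. The order is exactly $c$ for
$A_0=\diag(0,I_{n-c})$ and $B=I$. This proves c).
\end{proof}

The proof of the next theorem combines Lemma~\ref{LmSigma} with two standard
tools: adjoints \cite{BS,Linnainmaa}, and cutting a computation where the degree
passes a threshold \cite{Hyafil}.

\begin{theorem}\label{TwReal}
Consider an algorithm with real constants, and without divisions or tests, whose
result $d(A,t)$ satisfies $d(A,\mathbf 1)=\det A$ on $\B$. Suppose that a
non-decreasing function $\Phi:[1,\infty)\to\mathbb{R}$ bounds the first order
errors,
\begin{equation*}
 \Big|\frac{\partial d}{\partial t_k}(A,\mathbf 1)\Big|
 \le\Phi(\cond(A))\,|\det A| ,
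\end{equation*}
for all $k$ and all real non-singular $A\in\B$. Then
$\liminf_{K\to\infty}K^{-\lambda}\Phi(K)>0$.
\end{theorem}
\begin{proof}
Let $f_k$ be the exact result of the $k$-th operation. Let $f_k^*$ be its
adjoint, i.e.\ the derivative of the output with respect to that result. Both
are polynomials in $A$, and $\partial d/\partial t_k=f_kf_k^*$ at $t=\mathbf1$.
Applying the assumed bound to all real multiples of a matrix, we see that
$f_kf_k^*$ is zero or a form of degree $n$.

Let $L$ be the linear operator that keeps only the homogeneous parts of degree
greater than $n/2$. It annihilates the data. The polynomials $Lf_k$ satisfy the
linearised recurrences of the algorithm, with an additional term at each
multiplication $f_k=gh$. Therefore
\begin{equation*}
 \det=L\det=\sum_{f_k=gh}f_k^*\,\big(L(gh)-g\,Lh-h\,Lg\big).
\end{equation*}
Choose a non-zero summand. Then $ghf_k^*$ is a form of degree $n$, so its three
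factors are forms. The bracket can be non-zero only if
$\deg g,\deg h\le n/2<\deg g+\deg h$. Hence all three degrees are at most
$\lfloor n/2\rfloor\le n-\lambda$.

A monomial of such a degree involves no entries from some $\lambda$ rows. By
Lemma~\ref{LmSigma}\,b), none of the three forms vanishes identically on
$\Sigma_\lambda$. By irreducibility, neither does their product. We can thus
choose a real pair $(A_0,B)\in\Sigma_\lambda\times\B$ such that
$(f_kf_k^*)(A_0)\ne0$ and $\det(A_0+zB)$ has a zero of order exactly $\lambda$.
The assertion follows from Lemma~\ref{LmSigma}\,c), on letting $z\to0$.
\end{proof}

\subsection{Removing the divisions}\label{SubSecDiv}

In exact arithmetic, divisions are useful because factors cancel: every pivot
but the last disappears from the determinant. Rounding errors prevent such
cancellation. As we show now, the denominator of the computed result is built
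without divisions, and it must have no zeros where the algorithm works. Rounded
sums of computed values were distinguished from sums of data in a related way in
\cite{DDH}.

Let $\D=\{t:|t_k-1|<\eps/3\text{ for all }k\}$. Degrees and homogeneity always
refer to the variable $A$.

\begin{lemma}\label{LmCircuit}
If a rational algorithm of length $N$ works on $\Omega_K$, then there is a
finite list of non-zero homogeneous polynomials in $(A,t)$, called
\emph{symbols}, with the following properties.\\[0.5ex]
{\rm\textbf{a)}} A symbol is either a \emph{source}, i.e.\ a linear form in $A$
or a variable $t_k$, or it is given by
\begin{equation*}
 p_k=t_kP\qquad\text{or}\qquad p_k=t_k(P+Q).
\end{equation*}
The \emph{terms} $P$ and $Q$ are constant multiples of products of earlier
symbols, and they have the same degree as $p_k$. Each index $k\le N$ belongs to
at most one symbol, $t_k$ or $p_k$.\\[0.5ex]
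{\rm\textbf{b)}} The last symbol $q$ has positive degree and has no zeros in
$\Omega_K\times\D$.\\[0.5ex]
{\rm\textbf{c)}} If $p_k$ has two terms, they can be named so that
$P/Q=t_i\phi$ for some $i$ and some rational function $\phi$ independent of
$t_i$. If the algorithm is plain, we may also require that $P$ is proportional
to $t_i$ and that $q$ depends on $t_i$ only through this term.
\end{lemma}
\begin{proof}
Outside a proper algebraic subset, all pairs $(A,t)$ lead along the same path
through the tests. We keep only this path, on which the values are rational
functions of $(A,t)$. A value that vanishes identically is replaced by the
constant 0. An addition with a zero operand, or with the same operand twice, is
replaced by a multiplication by a constant. A remaining addition will be called
\emph{proper} unless both its operands are data.

Suppose that a proper addition $k'$ has, up to a common sign, the same summands
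as an earlier one, and let $k$ be the first of these. We replace the step $k'$
by a multiplication of the $k$-th result by $\pm1$. This is the invertible
substitution $t_{k'}\mapsto t_kt_{k'}$, and for $t\in\D$ the original errors
still satisfy (\ref{Model}). So we may assume that no proper addition is
repeated. In a plain algorithm there are no such repetitions, and it stays
plain.

\smallskip
\emph{Construction.} For the moment we ignore homogeneity. As sources we take
the variables $t_k$ of all steps other than proper additions, and the
non-constant polynomials among the data and the sums of two data, one from each
class of proportional ones. We write every non-zero value as a constant times a
product of symbols with integer exponents. This is immediate for the data, their
sums, and for multiplications and divisions. For a proper addition with index
$k$, let $G$ be the product of symbols in which each symbol has the smaller of
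its exponents in the two summands. The summands are then $GP$ and $GQ$, where
$P$ and $Q$ have non-negative exponents and no symbol in common. We introduce
the new symbol $p_k=t_k(P+Q)$, and the result of the addition is $Gp_k$.

\smallskip
\emph{No cancellation.} We claim that in the unique factorisation domain
$\mathbb{C}[A,t,t^{-1}]$ the symbols other than the units $t_k$ are pairwise
non-associate primes. This is clear for the sources. Suppose that it holds for
the symbols preceding $p_k$. Then $P$ and $Q$ are coprime. Let $i$ be the last
step that produced one of the two summands, say $GP$. This summand is $t_i$
times a function of $A,t_1,\dots,t_{i-1}$, and the other summand is also a
function of these variables. Thus $P/Q=t_i\phi$, where
$\phi=\phi(A,t_1,\dots,t_{i-1})$.

Write $\phi=P'/Q'$ in lowest terms. Up to a unit, $p_k$ equals $t_iP'+Q'$, which
is a primitive polynomial of degree one in $t_i$ with $Q'\ne0$. Hence $p_k$ is
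prime, and it is not associate to a source. If it were associate to an earlier
$p_{k'}$, the two would have the same $i$ and the same root $t_i=-1/\phi$. The
addition $k$ would then repeat the addition $k'$. The claim follows.

\smallskip
\emph{The denominator.} Let $F$ be a component of the output that is not
identically zero or, in the case of the determinant, the reciprocal of the
output. Then $|F|$ is bounded by a constant multiple of $\|A^{-1}\|$ or of
$|\det A|^{-1}$ almost everywhere in $\Omega_K\times\D$. By continuity, this
holds at every point of that set where no symbol vanishes. In particular,
$F(zA,t)\to0$ as $z\to\infty$ for generic $(A,t)$ in this set. So some symbol
$q$ of positive degree has a negative exponent in $F$.

If $q$ vanished somewhere in the open set $\Omega_K\times\D$, then, by the
claim, it would vanish at a point of this set where no other symbol does. Near
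that point $F$ would be unbounded. Hence $q$ has no zeros there. We discard the
symbols that follow $q$. Note also that $q$ is homogeneous. Otherwise, for a
generic $(A,t)\in\Omega_K\times\D$, the polynomial $z\mapsto q(zA,t)$ would have
a non-zero root.

\smallskip
\emph{Plain algorithms.} Let a summand $GP$ of the addition $k$ be produced in
the step $i$ and used nowhere else. The symbol created in that step, $t_i$ or
$p_i$, has exponent 1 in this summand and exponent 0 in the other one, hence
exponent 0 in $G$. By induction it has exponent 0 in all other values. It
therefore occurs in the term $P$, once, and in no other term. This gives the
second part of c).

\smallskip
\emph{Homogeneity.} Finally, we replace every symbol by its homogeneous part of
the highest degree. If $P$ and $Q$ have different degrees, one of them is
dropped. If their degrees are equal, the highest parts cannot cancel, because
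their quotient is again $t_i$ times a function independent of $t_i$. The symbol
$q$ does not change, and a)--c) hold.
\end{proof}

\subsection{The growth of sensitivities}\label{SubSecGrowth}

The symbol $q$ now plays the role that the determinant had in
Theorem~\ref{TwReal}. Its degree, however, may be exponential in $N$, and the
algorithm may change with $K$. We therefore need estimates whose constants do
not depend on the degree. For this purpose we replace orders of vanishing by
winding numbers. If a function $g$ has no zeros on a loop $\Gamma$, we denote by
$\wind_\Gamma g$ the number of turns that $g$ makes around 0 along $\Gamma$.

Suppose that a form $g$ has no zeros on a torus
$\{\diag(z_1,\dots,z_n)A_*:|z_i|=1\}$, and let $d_i(g)$ be its winding number
with respect to $z_i$. On the loop which multiplies all the rows in a set $T$ by
the same $z$, the winding number is $\sum_{i\in T}d_i(g)$. In particular,
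\begin{equation}\label{SumD}
 d_1(g)+\dots+d_n(g)=\deg g .
\end{equation}

\begin{lemma}\label{LmUnitary}
A form whose degree is not divisible by $n$ vanishes at some unitary matrix in
$\B$.
\end{lemma}
\begin{proof}
Suppose that $g$ has no such zero, and take $A_*=I$. Conjugation by rotations in
the plane $(i,i+1)$, through angles from 0 to $\pi/2$, deforms the $i$-th
coordinate circle of the torus into the next one, within the unitary tridiagonal
matrices. So all $d_i(g)$ are equal, and $n$ divides $\deg g$ by (\ref{SumD}).
\end{proof}

We write $r^-=\max\{-r,0\}$.

\begin{lemma}\label{LmLoops}
Let $H\ne0$ be a polynomial on $\B$ divisible by $\det$, and let
$1\le c\le\lambda$. There are a compact set $E\subset\{H\ne0\}$, a loop
$\Gamma=\{A_0+zB:|z|=\rho\}$ in $E$, and a number $K_1$, with the following
properties.\\[0.5ex]
{\rm\textbf{a)}} $\cond(A_0+zB)\le K_1/|z|$ for $0<|z|\le\rho$.\\[0.5ex]
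{\rm\textbf{b)}} If a form $g$ has no zeros on $E$, and $\deg g=n\mu+r$ with
$\mu\in\mathbb{Z}$ and $|r|\le n/2$, then
$\wind_\Gamma g\le c\mu-\min\{c,r^-\}$.\\[0.5ex]
{\rm\textbf{c)}} If a form $q$ of degree $mn$ has no zeros in $\Omega_{K_1}$,
then $\wind_\Gamma q=cm$.
\end{lemma}
\begin{proof}
Call a pair $(A_0,B)\in\Sigma_c\times\B$ \emph{generic} if $H(A_0+zB)$ vanishes
at $z=0$ to the least possible order. Generic pairs form a non-empty Zariski
open subset of an irreducible complex variety. Such a subset is dense and path
connected in the usual topology \cite[(2.33), (4.16)]{Mumford}. By
irreducibility, the least order of a product is the sum of the least orders of
its factors. So, for a generic pair, $\det(A_0+zB)$ has a zero of order exactly
$c$. We fix one generic pair $(A_0,B)$. Then a) holds for small $\rho$ and large
$K_1$, by Lemma~\ref{LmSigma}\,c).

Next we choose $A_*$ so that $H$ has no zeros on the torus through $A_*$. To do
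so, take any $A$ with $H(A)\ne0$, and scale its rows until one monomial of the
polynomial $H(\diag(z_1,\dots,z_n)A)$ dominates the sum of all the others.

For each set $T$ of $c$ rows, the loop that multiplies the rows $T$ of $A_*$ by
$z$ has the form $A_T+zB_T$, $|z|=1$. Here $A_T\in\Sigma_c$ by
Lemma~\ref{LmSigma}\,b). Choose a generic pair $(A_T',B_T')$ so close to
$(A_T,B_T)$ that the linear homotopy between the corresponding loops, with
$|z|=1$, avoids the zeros of $H$. Join $(A_T',B_T')$ to $(A_0,B)$ by a path of
generic pairs. By compactness there is $\rho<1$ such that $H(A'+zB')\ne0$ for
$0<|z|\le\rho$ and all pairs $(A',B')$ on these paths. Thus the loop
$A_T'+zB_T'$, $|z|=\rho$, is homotopic to $\Gamma$ in $\{H\ne0\}$. Let $E$ be
the union of the torus and of the images of all these homotopies.

Let $g$ have no zeros on $E$. The polynomial $z\mapsto g(A_T'+zB_T')$ has
$\wind_\Gamma g$ zeros in $|z|<\rho$, and $\sum_{i\in T}d_i(g)$ zeros in
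$|z|<1$. Hence
\begin{equation}\label{WindT}
 \wind_\Gamma g\le\sum_{i\in T}d_i(g)\qquad(|T|=c).
\end{equation}
Arrange the integers $d_i(g)-\mu$ as $y_1\le\dots\le y_n$, and put
$y=y_1+\dots+y_c$. By (\ref{SumD}) and (\ref{WindT}), $\sum y_i=r$ and
$\wind_\Gamma g\le c\mu+y$. If $y>0$, then $y_c\ge1$, so that
$r\ge n-c+1>n/2$, which is impossible. Hence $y\le0$. Moreover, $y\le-c$ if
$y_c<0$, and $y\le r$ if $y_c\ge0$. This proves b).

The polynomial $\det(A_T'+zB_T')$ has exactly $c$ zeros in the closed unit disc,
and all of them are at the origin. So the annuli $A_T'+zB_T'$,
$\rho\le|z|\le1$, consist of non-singular matrices. We enlarge $K_1$ until
$\Omega_{K_1}$ contains them and $E$. For $g=q$ we then have equality in
(\ref{WindT}), and averaging over $T$ gives c).
\end{proof}

\begin{lemma}\label{LmGrowth}
There is $C_0=C_0(n)$ with the following property. Let $K\ge C_0$, and let $q$
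be a form of degree $mn$ without zeros in $\Omega_K$. Let $g_1,\dots,g_l$ be
forms of total degree $mn$, with
\begin{equation*}
 \deg g_i=n\mu_i+r_i,\qquad\mu_i\in\mathbb{Z},\quad|r_i|\le n/2 .
\end{equation*}
Put $s=g_1\cdots g_l/q$ and $W=m-\sum_i\mu_i$. Then
\begin{equation*}
 |W|\,|s(I)|\le C_0K^{-\lambda}\sup_{\Omega_K}|s| .
\end{equation*}
\end{lemma}
\begin{proof}
It suffices to consider a fixed $w$. Suppose that for every integer $j\ge3$
there is a counterexample with $C_0=j$. Denote its ingredients by $K_j$, $s_j$
and $W_j$. The function $s_j$ is homogeneous of degree 0. We scale it so that
$\max\{|s_j(A)|:\cond(A)\le2\}=1$, and we write
$\sup_{\Omega_{K_j}}|s_j|=K_j^{\beta_j}$. Then $K_j\ge j$, $W_j\ne0$,
$\beta_j\ge0$, and
\begin{equation}\label{Contra}
 K_j^{\beta_j}\le|W_j|\,K_j^\lambda/j .
\end{equation}
We shall pass to subsequences without changing the notation.

\smallskip
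\emph{Step 1: a pointwise bound.} We show that
\begin{equation}\label{Pointwise}
 |s_j(A)|\le\big(4^n\|A\|^n/|\det A|\big)^{\beta_j}\qquad(A\in\Omega_{K_j}).
\end{equation}
Let $\|A\|=1$ and $h(z)=\log\big(4^n/|\det(A+zI)|\big)$. For $|z|\le3$ we have
$0\le\log\cond(A+zI)\le h(z)$. The function $\log|s_j(A+zI)|-\beta_jh(z)$ is
therefore defined and subharmonic on the open set where $|z|<3$ and
$h(z)<\log K_j$. At boundary points with $h=\log K_j$, its upper limit is at
most 0 by the definition of $\beta_j$. The same is true at boundary points with
$|z|=3$, since there $\cond(A+zI)\le2$. If $z=0$ lies in the set, the maximum
principle gives (\ref{Pointwise}). If it does not, then $h(0)\ge\log K_j$ and
(\ref{Pointwise}) is trivial.

\smallskip
\emph{Step 2: $W_j$ and $\beta_j$ are bounded.} We use two classical facts.
First, a sequence of subharmonic functions on a connected open set, which is
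uniformly bounded above and does not tend to $-\infty$ uniformly on compact
sets, has a subsequence convergent in $L^1_{\rm loc}$
\cite[Theorem 4.1.9]{Hormander}. Second, if a holomorphic function
$g\not\equiv0$ vanishes at the centre of a Euclidean ball, then the positive
measure $\Delta\log|g|$ gives this ball a mass not smaller than a positive
constant depending only on the radius and the dimension (Lelong's inequality,
see \cite[Ch.\,III, \S\,5]{Demailly}).

Let $Y$ be the compact set of matrices in $\B$ with all singular values in
$[\frac12,\frac32]$. As $\Omega_\infty$ is connected, $Y$ has a connected open
neighbourhood with compact closure in $\Omega_\infty$. By (\ref{Pointwise}) and
our scaling, the first fact applies there to the functions
$(1+\beta_j)^{-1}\log|s_j|$ with large $j$. Along a subsequence, the mass of
$\Delta\log|s_j|$ on $Y$ is therefore $O(1+\beta_j)$.

On the other hand, $\sum r_i=nW_j$, so at least $2|W_j|$ of the factors $g_i$
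have $r_i\ne0$. By Lemma~\ref{LmUnitary}, each of them vanishes at a unitary
matrix, and the ball of radius $1/2$ around that matrix lies in $Y$. Since
$\Delta\log|s_j|=\sum_i\Delta\log|g_i|$ near $Y$, the second fact gives
$|W_j|=O(1+\beta_j)$. But $\beta_j\le\lambda+\log|W_j|$ by (\ref{Contra}). So
both sequences are bounded, and we may assume that $W_j=W$ is constant.

\smallskip
\emph{Step 3: the limit.} By (\ref{Pointwise}) and Montel's theorem, we may
assume that $s_j\to s_\infty$ locally uniformly on $\Omega_\infty$. By our
scaling, $s_\infty\not\equiv0$. Take an integer $M\ge\sup\beta_j$. By
(\ref{Pointwise}), $s_\infty\det^M$ is locally bounded near the singular
matrices, so it extends to an entire function on $\B$. Being homogeneous, it is
a polynomial. We apply Lemma~\ref{LmLoops} to $H=s_\infty\det^{M+1}$, with
\begin{equation*}
 c=\lambda\quad\text{if }W>0,\qquad
 c=\min\{\lambda,\lfloor n/2\rfloor\}\quad\text{if }W<0 .
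\end{equation*}
There is $\eta>0$ such that $|s_j|\ge\eta$ on $E$ for all large $j$.

\smallskip
\emph{Step 4: the winding number.} For large $j$, none of the factors $g_i$ of
$s_j$ vanishes on $E$, and the denominator has no zeros in $\Omega_{K_1}$. By
Lemma~\ref{LmLoops},
\begin{equation*}
 \wind_\Gamma s_j\le-cW-\sum_i\min\{c,r_i^-\} .
\end{equation*}
If $W>0$, this is at most $-\lambda$. If $W<0$, then $\sum r_i^-\ge n|W|$ and
$\min\{c,r_i^-\}\ge c\,r_i^-/\lfloor n/2\rfloor$. So in this case, too,
\begin{equation*}
 \wind_\Gamma s_j\le c|W|-\frac{c\,n|W|}{\lfloor n/2\rfloor}
 =-c|W|\,\frac{\lceil n/2\rceil}{\lfloor n/2\rfloor}\le-\lambda .
\end{equation*}

The annulus $A_0+zB$, $2K_1/K_j\le|z|\le\rho$, lies in $\Omega_{K_j}$. By
Jensen's formula, the mean of $\log|s_j(A_0+zB)|$ over the circle $|z|=\tau$ is
a convex function of $\log\tau$, and its slope at $\tau=\rho$ is
$\wind_\Gamma s_j$. Taking $\tau=2K_1/K_j$, we get
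\begin{equation*}
 K_j^{\beta_j}\ge\eta\,\Big(\frac{\rho K_j}{2K_1}\Big)^{\lambda}.
\end{equation*}
For large $j$ this contradicts (\ref{Contra}).
\end{proof}

\subsection{The general case}\label{SubSecGeneral}

We are now ready for the main result of the paper.

\begin{theorem}\label{TwMain}
Let $n\ge2$, $1\le w\le n-1$ and $\lambda=\min\{w,\lceil n/2\rceil\}$. There is
$C=C(n)$ with the following property. Suppose that, in the model
{\rm(\ref{Model})}, a rational algorithm of length $N$ works on the set
$\Omega_K$ of complex band matrices. Then
\begin{equation*}
 \eps^2K^\lambda\le CN .
\end{equation*}
If the algorithm is plain, then
\begin{equation*}
 \eps K^\lambda\le CN .
\end{equation*}
\end{theorem}
\begin{proof}
We may assume that $K\ge C_0$. Take the symbols of Lemma~\ref{LmCircuit}. By
Lemma~\ref{LmUnitary}, $\deg q=mn$ for an integer $m\ge1$.

\smallskip
\emph{Sensitivities.} Regard a symbol $p_k$ as an independent variable of weight
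$\deg p_k$ in the formulae for the later symbols. Then $q$ is a weighted
homogeneous polynomial of degree $mn$. Let $p_k^*$ be its derivative with
respect to this variable, taken at the actual value of $p_k$. It is zero or
homogeneous of degree $mn-\deg p_k$. For a term $P$ of $p_k$, we put
\begin{equation*}
 s_P=t_kP\,p_k^*/q .
\end{equation*}
This is the relative change of $q$ caused by a unit relative change of that
term, to the first order. It is holomorphic on $\Omega_K\times\D$.

\smallskip
\emph{An identity of Euler's type.} For a symbol $p$, define the integer
$\mu(p)$ by $-n/2<\deg p-n\mu(p)\le n/2$. Then $\mu(q)=m$, and $\mu=0$ for the
sources. For a term $P$ of $p_k$, let
\begin{equation*}
 W_P=\mu(p_k)-\sum_g\mu(g),
\end{equation*}
where $g$ runs over the symbols in $P$, with their multiplicities. Multiply
every term $P$ in the list by $\theta^{W_P}$. By induction, every symbol $p$ is
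then multiplied by $\theta^{\mu(p)}$. Differentiating $q$ at $\theta=1$, we
obtain
\begin{equation}\label{Euler}
 m=\sum_PW_P\,s_P .
\end{equation}
The sum has at most $2N$ terms.

We now set $t=\mathbf1$. If $s_P$ is not identically zero in $A$, we apply
Lemma~\ref{LmGrowth} to it. The factors are the symbols $g$ in $P$, with the
integers $\mu(g)$, and $p_k^*$, with the integer $m-\mu(p_k)$. The number $W$ of
that lemma is $W_P$. Hence (\ref{Euler}), taken at $A=I$, gives
\begin{equation}\label{Lower}
 m\le2NC_0K^{-\lambda}\max_{W_P\ne0}\ \sup_{A\in\Omega_K}|s_P(A,\mathbf1)| .
\end{equation}

\smallskip
\emph{Bounds for the sensitivities.} Let $p_k$ have a term with $W_P\ne0$. Then
$\deg p_k\ge1$. The variable $t_k$ enters only as the factor in $p_k$, so $q$ is
a polynomial of degree at most $mn$ in $t_k$. It has no zeros for
$(A,t)\in\Omega_K\times\D$. Summing over its roots, we see that
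$\gamma=t_kq^{-1}\partial q/\partial t_k$ satisfies
\begin{equation}\label{Gamma}
 |\gamma|\le7mn/\eps\qquad
 (A\in\Omega_K,\ |t_l-1|\le\eps/6\text{ for all }l).
\end{equation}
If $p_k$ has one term, then $s_P=\gamma$. Otherwise $s_P+s_Q=\gamma$, and we
name the terms as in Lemma~\ref{LmCircuit}\,c).

If the algorithm is plain, then $s_P=t_iq^{-1}\partial q/\partial t_i$, and $q$
has degree at most $mn$ in $t_i$. So $s_P$ satisfies (\ref{Gamma}) as well, and
both $|s_P|$ and $|s_Q|$ are at most $14mn/\eps$. Inserting this in
(\ref{Lower}), we get $\eps K^\lambda\le28nC_0N$.

In the general case we use the formula
\begin{equation*}
 s_P=\gamma\,\frac{P}{P+Q}=\gamma\,\frac{t_i}{t_i+1/\phi}\,.
\end{equation*}
Fix generic values, within the range of (\ref{Gamma}), of $A$ and of all $t_l$
with $l\ne i$. One of the circles $|t_i-1|=\eps/6$ and $|t_i-1|=\eps/12$ is at
a distance at least $\eps/24$ from the point $-1/\phi$. On that circle
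$|s_P|\le196mn/\eps^2$. By the maximum principle, the same bound holds at
$t_i=1$. By continuity, it holds for all $A\in\Omega_K$ and $t=\mathbf1$. Thus
both $|s_P|$ and $|s_Q|$ are at most $203mn/\eps^2$, and (\ref{Lower}) gives
$\eps^2K^\lambda\le406nC_0N$.
\end{proof}

Let us call a family of algorithms, one for each small $\eps$, \emph{stable} if
there is $C$ such that its members work on $\Omega_{1/(C\eps)}$. This is implied
by a bound of order $\eps\cond(A)$ for the relative error, or for either of the
two residuals. For linear systems, it is implied by normwise backward stability.

\begin{corollary}\label{WnStable}
Fix $n$ and $w$, and consider rational algorithms of length $o(1/\eps)$ for
complex matrices, in the model {\rm(\ref{Model})}.\\[0.5ex]
{\rm\textbf{a)}} A stable family of plain algorithms exists if and only if
$w=1$.\\[0.5ex]
{\rm\textbf{b)}} If $w\ge3$ and $n\ge5$, no family is stable.
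\end{corollary}
\begin{proof}
For $w=1$ use Theorem~\ref{TwUpper}. If $w\ge2$, then $\lambda\ge2$, and in b) we
have $\lambda\ge3$. In both cases, Theorem~\ref{TwMain} with $K=1/(C\eps)$ shows
that the length is at least a constant multiple of $1/\eps$.
\end{proof}

\begin{remark}\label{RmThree}
The distinction between plain and general algorithms is necessary. For $n=3$,
put $y_j=a_{1j}/a_{2j}$ and $z_j=a_{3j}/a_{2j}$. Then
\begin{equation*}
 \det A=a_{21}a_{22}a_{23}\big(z_1(y_2-y_3)+z_2(y_3-y_1)+z_3(y_1-y_2)\big).
\end{equation*}
This formula is not plain, as every $y_j$ is used in two subtractions. The errors
in the $y_j$ are relative perturbations of the first row of $A$, and all other
errors are relative perturbations of the third row. So the determinant has
relative error $O(\eps\cond(A))$. The cofactors are computed with errors
$O(\eps\|A\|^2)$, and their matrix has norm at least $\|A\|^2/\cond(A)$. We get
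a stable rational algorithm for $n=3$, $\lambda=2$, which shows that $\eps^2$ in
Theorem~\ref{TwMain} cannot in general be replaced by a smaller power.

For general algorithms, we have thus located the best exponent of $\cond(A)$ only
between $\lambda/2$ and $\lambda$. In particular, we do not know whether a
stable algorithm that is not plain exists for $\lambda=2$ and $n\ge4$. Also, the
constant $C(n)$ comes from a compactness argument, and we have no explicit value
for it.
\end{remark}

\begin{remark}\label{RmModels}
In the model without a guard digit \cite[\S\,2.4]{Higham}, the two operands of an
addition have separate relative errors. There the bound $\eps K^\lambda\le CN$
holds for \emph{all} rational algorithms. Indeed, if one operand of each addition
is first multiplied by 1, we obtain a plain algorithm of length at most $2N$,
which works in the model (\ref{Model}) with precision $\eps/3$. Note also that
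the lower bounds apply to every sparsity pattern that contains the band, for
algorithms that work for all (and not only almost all) matrices of that pattern
with $\cond(A)<K$. Block tridiagonal matrices with blocks of order $w$ are an
example.
\end{remark}

\begin{remark}\label{RmAssumptions}
Theorem~\ref{TwMain} is false for real matrices. The modified Gram--Schmidt
method, in its form without square roots, is a rational algorithm which solves
real systems stably \cite{Bjorck}. It divides by sums of squares, and for complex
matrices it needs conjugation. The theorem also says nothing about square roots,
about methods that succeed with high probability, such as random preconditioning
\cite{Parker}, or about those which use properties of floating-point arithmetic
not contained in (\ref{Model}). What it shows is that, for $w\ge3$ and $n\ge5$, a
stable method of reasonable length for complex matrices must use something beyond
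the four operations of (\ref{Model}) and tests for zero.
\end{remark}

\end{document}
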